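\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Sibson's $\alpha$-Mutual Information and the Comparison of Finite Channels: an Averaging Identity and the Implications Between Positive Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the comparison of two channels through Sibson's $\alpha$-Mutual Information depends on $\alpha$, for finite alphabets and $0<\alpha<\infty$. The starting point is an identity. For $1/2<\alpha<\beta$, the information of order $\alpha$ is, on an exponential scale, a weighted average of informations of order $\beta$, with weights that do not depend on the channel. Hence every linear inequality between the Shannon informations of fixed channels that holds for all inputs carries over, on that scale, to every $\alpha\in[1/2,1]$. This principle fails for every other $\alpha$. More generally, ``less noisy'' at order $\beta$ implies ``less noisy'' at order $\alpha$ if and only if $\min\{\beta,1/2\}\le\alpha\le\max\{\beta,1\}$. For ``more capable'' and $\alpha\neq\beta$, the condition is $1/2\le\alpha<\beta$. The less noisy relations tensorise, characterise channel comparison for two conditional versions of Sibson's measure, and have an operational meaning in terms of guessing.
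\end{abstract}

\section{Introduction}
Sibson's measure $I_\alpha$ \cite{sibson,verdu,survey} underlies Gallager's random-coding bound \cite{gallager} and many converse results in estimation and learning. Conditional versions of it were proposed in \cite{TH,EWG,LCGR}. To use any of them in a converse, one has to know what a noisy channel does to it. Esposito, Wu and Gastpar \cite{EWG} therefore looked for strong data processing inequalities (SDPIs), and remarked that their approach did not seem to extend to the version of \cite{TH}. An SDPI compares a channel with an erasure channel \cite{PW}, so there is a more basic question behind theirs: when does one channel convey more Sibson information than another, whatever the source and the side information? For $\alpha=1$ the answer is the less noisy relation of K\"orner and Marton \cite{KM}. One would like to know how the answers for different $\alpha$ are related and, in particular, for which $\alpha$ the inequalities of Shannon's theory survive.

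We settle this for finite alphabets and $0<\alpha<\infty$. In Sec.~\ref{sec-id} we prove an identity between any two orders above $1/2$. As a special case, Gallager's function satisfies, for $0<\rho<1$,
\begin{equation}
1-e^{-E_0(\rho,P,K)}=\frac{\rho}{\Gamma(1-\rho)}\,\E\big[T\,I(B,K)\big]. \label{eq-gallager}
\end{equation}
Here $I(B,K)$ is Shannon's information for a random input distribution $B$, $T$ is a random weight, and the law of $(T,B)$ does not depend on the channel $K$. In Sec.~\ref{sec-impl} we find, for every pair of orders, whether a comparison at one implies the comparison at the other. The K\"orner--Marton relation is obtained exactly for $\alpha\in[1/2,1]$. On each side of this interval lies a continuum of strictly stronger relations, and the upper one ends in degradation. Sec.~\ref{sec-cond} treats the conditional measures and gives a sharp SDPI for that of \cite{TH}. Sec.~\ref{sec-op} gives an operational meaning.

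The closest earlier work is that of Hirche \cite{hirche}, who considers the more capable relation of order $\alpha$ for binary-input symmetric channels and studies the extremality of the binary symmetric and erasure channels. Comparisons through divergences, which involve two distributions at a time, are better understood: the $\chi^2$-divergence \cite{MP} and all non-linear operator convex $f$-divergences \cite{makur} give the less noisy relation, and the contraction coefficient of R\'enyi's divergence is monotone in the order \cite{VEG}. Comparison through conditional min-entropy gives degradation \cite{blackwell,buscemi}. We are not aware of an earlier statement of \eqref{eq-gallager} or of the classification.

\section{Background and definitions}
Alphabets are finite, logarithms are natural, and the orders $\alpha,\beta$ belong to $(0,\infty)$. A channel $K$ with input alphabet $\X$ is described by its columns $k_y=(K(y|x))_{x\in\X}$, which sum to the all-ones vector $\mathbf 1$. Products and powers of vectors are taken coordinatewise. On non-negative vectors, $\|v\|_\alpha=(\sum_w v(w)^\alpha)^{1/\alpha}$ is subadditive for $\alpha\ge1$ and superadditive for $\alpha\le 1$.

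\subsection{Sibson's $\alpha$-Mutual Information}
Let $D_\alpha$ be R\'enyi's divergence. The quantity $I_\alpha(W,Y)=\min_{Q_Y}D_\alpha(P_{WY}\|P_WQ_Y)$ has the closed form \cite{verdu}
\begin{equation}
\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_wP_W(w)P_{Y|W}(y|w)^\alpha\Big)^{1/\alpha}, \label{eq-closed}
\end{equation}
and $I_1$ is Shannon's information. We write $I_\alpha(P,K)$ for the information between an input of law $P$ and the output of $K$. Gallager's function is $E_0(\rho,P,K)=\rho I_{1/(1+\rho)}(P,K)$. It will be convenient to measure information on the scale
\begin{equation*}
J_\alpha=g_\alpha(I_\alpha),\qquad g_\alpha(t)=\frac{\alpha}{\alpha-1}\big(e^{\frac{\alpha-1}{\alpha}t}-1\big),
\end{equation*}
with $g_1(t)=t$. Each $g_\alpha$ is strictly increasing.

Conditional versions are obtained from $D_\alpha(P_{WYZ}\|P_ZP_{W|Z}P_{Y|Z})$ by minimising over the factor $P_{Y|Z}$ \cite{TH}, over $P_Z$ \cite{EWG}, or over both \cite{LCGR}. Let $\iota(z)$ and $\vartheta(z)$ be the values of $I_\alpha(W,Y)$ and $D_\alpha(P_{WY}\|P_WP_Y)$ under the law conditioned on $Z=z$. The closed forms found in these works are
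\begin{align}
I^{Y|Z}_\alpha(W,Y|Z)&=\tfrac{1}{\alpha-1}\log\E\, e^{(\alpha-1)\iota(Z)},\label{eq-c1}\\
I^{Z}_\alpha(W,Y|Z)&=\tfrac{\alpha}{\alpha-1}\log\E\, e^{\frac{\alpha-1}{\alpha}\vartheta(Z)},\label{eq-c2}\\
I^{YZ}_\alpha(W,Y|Z)&=\tfrac{\alpha}{\alpha-1}\log\E\, e^{\frac{\alpha-1}{\alpha}\iota(Z)}.\label{eq-c3}
\end{align}
For $\alpha=1$ all three equal $I(W;Y|Z)$.

\subsection{Comparison of channels}
Let $K,K'$ be channels with a common input $X$ and outputs $Y,Y'$.
\begin{dfn}
$K$ is \emph{$\alpha$-less noisy} than $K'$ if $I_\alpha(W,Y)\ge I_\alpha(W,Y')$ for every law $P_{WX}$, where $W-X-(Y,Y')$ is a Markov chain. It is \emph{$\alpha$-more capable} than $K'$ if $I_\alpha(P,K)\ge I_\alpha(P,K')$ for every $P$. We denote by $\Lambda(K,K')$ the set of $\alpha$ for which $K$ is $\alpha$-less noisy than $K'$.
\end{dfn}
The first property implies the second (take $W=X$). As usual, $K'$ is \emph{degraded} with respect to $K$ if it equals $K$ followed by another channel.

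For $v\ge0$ consider the following form of Arimoto's entropy \cite{arimoto}:
\begin{equation*}
N_\alpha(v)=\frac{\alpha}{\alpha-1}\big(\|v\|_1-\|v\|_\alpha\big),
\end{equation*}
with $N_1(v)=\|v\|_1H(v/\|v\|_1)$. It is non-negative, homogeneous of degree one, superadditive in $v$, and continuous in $\alpha$. For a non-negative matrix $A$ with columns indexed by $\X$, put
\begin{equation*}
R_\alpha(A,K)=\sum_yN_\alpha(Ak_y).
\end{equation*}
\begin{lemma}\label{lem-dict}
$K$ is $\alpha$-less noisy (respectively, $\alpha$-more capable) than $K'$ if and only if $R_\alpha(A,K)\le R_\alpha(A,K')$ for all non-negative (respectively, non-negative diagonal) matrices $A$. For $\alpha\ne1$ this inequality reads
\begin{equation}
(\alpha-1)\Big(\sum_y\|Ak_y\|_\alpha-\sum_{y'}\|Ak'_{y'}\|_\alpha\Big)\ge0. \label{eq-norm}
\end{equation}
\end{lemma}
\begin{proof}
Let $A(w,x)=P_W(w)^{1/\alpha}P_{X|W}(x|w)$. Then $\|A\mathbf 1\|_\alpha=1$ and $\sum_y\|Ak_y\|_1=\|A\mathbf 1\|_1$, so \eqref{eq-closed} gives
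\begin{equation}
J_\alpha(W,Y)=N_\alpha(A\mathbf 1)-R_\alpha(A,K). \label{eq-JR}
\end{equation}
For $\alpha=1$ this is $I(W;Y)=H(W)-H(W|Y)$. Every non-zero non-negative matrix is a positive multiple of such an $A$, and the diagonal ones correspond to $W=X$.
\end{proof}

\section{An averaging identity}\label{sec-id}
For $0<\sigma<1$, a random variable $S>0$ is \emph{$\sigma$-stable} if $\E e^{-tS}=e^{-t^\sigma}$ for all $t\ge0$. Such variables exist, and for $r>0$ the moment $\E S^r$ is finite exactly when $r<\sigma$ \cite{feller}.

\begin{theorem}\label{thm-id}
Let $1/2<\alpha<\beta$ and let $(S_x)_{x\in\X}$ be independent and $(\alpha/\beta)$-stable. Given a pmf $P$ on $\X$, define
\begin{equation*}
T=\sum_xP(x)^{\beta/\alpha}S_x,\qquad B(x)=\frac{P(x)^{\beta/\alpha}S_x}{T}.
\end{equation*}
Then, for every channel $K$,
\begin{equation}
J_\alpha(P,K)=\frac{\Gamma(2-1/\beta)}{\Gamma(2-1/\alpha)}\,\E\big[T^{1/\beta}J_\beta(B,K)\big]. \label{eq-id}
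\end{equation}
\end{theorem}
\begin{proof}
For a vector $r\ge 0$ let
\begin{equation*}
\psi(r)=\sum_x(1-e^{-r_x})-\big(1-e^{-\sum_xr_x}\big).
\end{equation*}
This function is non-negative by the union bound. It is bounded, and it is $O(\|r\|_1^2)$ near the origin. Hence $F(s)=s\int_0^\infty\psi(tr)\,t^{-1-s}dt$ is holomorphic for $0<\operatorname{Re}s<2$. For $0<s<1$ we can integrate term by term, using $s\int_0^\infty(1-e^{-tc})t^{-1-s}dt=\Gamma(1-s)c^s$, and we find
\begin{equation*}
F(s)=\Gamma(2-s)\,\frac{\sum_xr_x^s-(\sum_xr_x)^s}{1-s}.
\end{equation*}
By analytic continuation this holds for $0<s<2$, the value at $s=1$ being $N_1(r)$. Take $s=1/\gamma$ and $r=v^\gamma$, and substitute $t=\tau^\gamma$. For every $\gamma>1/2$ and $v\ge0$ we obtain
\begin{equation}
\Gamma(2-1/\gamma)\,N_\gamma(v)=\int_0^\infty\psi\big((\tau v)^\gamma\big)\frac{d\tau}{\tau^2}. \label{eq-int}
\end{equation}
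With $S=(S_x)_x$, independence and the definition of a stable variable give $\E\,\psi((\tau v)^\beta S)=\psi((\tau v)^\alpha)$. We apply \eqref{eq-int} with $\gamma=\beta$ and $\gamma=\alpha$. By Tonelli's theorem,
\begin{equation}
\Gamma(2-\tfrac1\beta)\,\E N_\beta(vS^{1/\beta})=\Gamma(2-\tfrac1\alpha)\,N_\alpha(v). \label{eq-N}
\end{equation}
In particular, the expectation is finite.

Now let $q=P^{1/\alpha}$, so that $qS^{1/\beta}=T^{1/\beta}B^{1/\beta}$. By \eqref{eq-JR} and homogeneity,
\begin{align*}
J_\alpha(P,K)&=N_\alpha(q)-\sum_yN_\alpha(qk_y),\\
T^{1/\beta}J_\beta(B,K)&=N_\beta(qS^{1/\beta})-\sum_yN_\beta(qk_yS^{1/\beta}).
\end{align*}
Applying \eqref{eq-N} to each term proves \eqref{eq-id}.
\end{proof}
The choice $\beta=1$, $\alpha=1/(1+\rho)$ gives \eqref{eq-gallager}. The proof is unchanged for a continuous output, with densities in place of the columns $k_y$.

\begin{remark}
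For $\alpha>1$, \eqref{eq-N} reduces to the classical expression of an $\ell_\alpha$ norm through stable variables \cite{BDK}; see also the Markov--Krein identities in \cite{VYT}. For $\alpha\le1$ that expression diverges, and $\E T^{1/\beta}=\infty$. The identity survives down to $\alpha=1/2$ because $N_\beta$ vanishes on the coordinate axes. Infinite weights of this kind also describe the splitting of stable trees \cite{miermont}.
\end{remark}

\begin{corollary}\label{cor-transfer}
Let $K_1,\dots,K_m$ be channels on $\X$, let $c_1,\dots,c_m\in\R$, and let $1/2\le\alpha\le\beta$. If $\sum_jc_jJ_\beta(P,K_j)\ge0$ for every $P$, then $\sum_jc_jJ_\alpha(P,K_j)\ge0$ for every $P$.
\end{corollary}
\begin{proof}
The pair $(T,B)$ in Theorem~\ref{thm-id} is the same for all the $K_j$. The case $\alpha=1/2$ follows by continuity.
\end{proof}

With $\beta=1$, inequalities of Shannon's theory pass to all $\alpha\in[1/2,1]$ without a new proof. We give three examples in this range.
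\begin{enumerate}
\item If $Y_1,\dots,Y_m$ are independent given $X$, then $J_\alpha(X,(Y_j)_{j\in U})$ is a submodular function of the set $U$.
\item On the Gaussian channel, Shannon's information is concave in the signal-to-noise ratio \cite{GSV}. Hence $e^{-E_0}$ is convex in it, for every finitely supported input and $0\le\rho\le1$.
\item If $Y$ is a function of $X$, then $J_\alpha(X,Y)$ is the Tsallis entropy of $Y$ of order $1/\alpha$. Tsallis entropies of any fixed order in $[1,2]$ therefore obey all unconditional linear entropy inequalities, including non-Shannon ones such as that of \cite{ZY}.
\end{enumerate}

\begin{remark}
The identity also singles out a conditional measure. The difference $J_\alpha(X,(Y,Z))-J_\alpha(X,Z)$ satisfies the chain rule by construction. For $1/2<\alpha<1$ it equals $\E[T\,I_B(X;Y|Z)]/\Gamma(2-1/\alpha)$, where $(T,B)$ corresponds to $\beta=1$ and $I_B$ is Shannon's conditional information under $B\,P_{YZ|X}$.
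\end{remark}

\section{Implications between orders}\label{sec-impl}
\subsection{The classification}
\begin{theorem}\label{thm-ln}
The sets $\Lambda=\Lambda(K,K')$ have the following properties.
\begin{enumerate}
\item If $\Lambda$ is not empty, it is an interval, closed in $(0,\infty)$, that contains $[1/2,1]$.
\item $\Lambda$ is unbounded if and only if $K'$ is degraded with respect to $K$. In that case $\Lambda=(0,\infty)$.
\item Let $0\le a\le1/2$, $1\le b<\infty$ and $\alpha\notin[a,b]$. There are channels such that $\Lambda\supseteq[a,b]\setminus\{0\}$ and $I_\alpha(P,K)<I_\alpha(P,K')$ for the uniform $P$. If $\alpha>b$, their input can be taken binary.
\end{enumerate}
In particular, $\beta$-less noisy implies $\alpha$-less noisy for all pairs of channels if and only if
\begin{equation*}
\min\{\beta,1/2\}\le\alpha\le\max\{\beta,1\}.
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm-mc}
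Let $\alpha\neq\beta$. Then $\beta$-more capable implies $\alpha$-more capable for all pairs of channels if and only if $1/2\le\alpha<\beta$.
\end{theorem}

We first prove the implications. The counterexamples are built in Secs.~\ref{sec-low} and \ref{sec-high}.

\begin{proof}[Proof of Theorem~\ref{thm-ln}, parts 1 and 2]
$\Lambda$ is closed by Lemma~\ref{lem-dict} and the continuity of $N_\alpha$. Let $\beta\in\Lambda$. If $\beta\ge1/2$, fix $P_{X|W}$ and apply Corollary~\ref{cor-transfer} to the channels from $W$ to $Y$ and from $W$ to $Y'$. This shows that $[1/2,\beta]\subseteq\Lambda$.

Next let $\beta<\alpha<1$, and fix $A\ge0$. Let $S$ be a row vector of independent $\alpha$-stable variables, one for each row of $A$. For $k\ge0$, comparing Laplace transforms shows that the scalar $SAk$ has the law of $\|Ak\|_\alpha S_1$. Thus
\begin{equation*}
\E(SAk)^\beta=c\,\|Ak\|_\alpha^\beta,\qquad c=\E S_1^\beta\in(0,\infty).
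\end{equation*}
Let $A_n$ be the matrix with rows $(cn)^{-1/\beta}S^{(i)}A$, $i\le n$, where the $S^{(i)}$ are independent copies of $S$. By the law of large numbers, almost surely $\|A_nk\|_\beta\to\|Ak\|_\alpha$ for all columns $k$ of $K$ and $K'$. Inequality \eqref{eq-norm} for $(A_n,\beta)$ then yields \eqref{eq-norm} for $(A,\alpha)$, since $\alpha-1$ and $\beta-1$ have the same sign. Hence $[\beta,1]\subseteq\Lambda$ whenever $\beta<1$. Together with the previous paragraph, this proves part 1.

If $K'$ is degraded, then $\Lambda=(0,\infty)$ because $N_\alpha$ is homogeneous and superadditive. If $\Lambda$ is unbounded, letting $\alpha\to\infty$ in \eqref{eq-norm} gives $\sum_y\|Ak_y\|_\infty\ge\sum_{y'}\|Ak'_{y'}\|_\infty$ for all $A\ge0$. Read $A(w,x)$ as the reward of action $w$ in state $x$. The inequality says that $K$ is at least as good as $K'$ in every finite decision problem, which by Blackwell's theorem \cite{blackwell} means that $K'$ is degraded.
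\end{proof}

\subsection{Small orders}\label{sec-low}
The threshold $1/2$ is visible in a small example. On three symbols, let $K$ erase with probability $1/2$, and let $K'$ output the unordered pair formed by $X$ and a uniformly chosen other symbol. The Dobrushin coefficient of $K'$ is $1/2$, so $K$ is less noisy than $K'$ \cite{PW}. For $A$ the identity and $s=1/\alpha$, the difference of sums in \eqref{eq-norm} is $(3^s+3-3\cdot2^s)/2$. It is positive for $s>2$, so \eqref{eq-norm} fails for every $\alpha<1/2$.

To separate arbitrary orders we enlarge this example. The next lemma bounds the non-additivity of $\|\cdot\|_\beta$ on $d$ vectors by its non-additivity on pairs.

\begin{lemma}\label{lem-pairs}
Let $v_1,\dots,v_d$ be non-negative vectors. For $U\subseteq[d]=\{1,\dots,d\}$ put
\begin{equation*}
\delta_U=\bigg|\,\Big\|\sum_{i\in U}v_i\Big\|_\beta-\sum_{i\in U}\|v_i\|_\beta\bigg|,\qquad \Delta=\sum_{i<j}\delta_{\{i,j\}}.
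\end{equation*}
If $\beta>1$ or $\beta\le1/2$, then $\delta_{[d]}\le c_\beta(d)\,\Delta$, where
\begin{equation*}
c_\beta(d)=\begin{cases}\beta,&\beta>1,\\ C_\beta(1+\log d)^{1/\beta}d^{1/\beta-2},&\beta\le1/2,\end{cases}
\end{equation*}
and $C_\beta$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|=\|\cdot\|_\beta$. Discard the zero vectors and let $v_i=m_iu_i$, with $\|u_i\|=1$ and $m_1\ge m_2\ge\cdots$. Put $m_U=\sum_{i\in U}m_i$ and $z_U=\|\sum_{i\in U}v_i\|/m_U$, so that $\delta_U=m_U|z_U-1|$. For $U=[d]$ we write $m,z$, and we let $v=\sum_iv_i$.

\emph{Step 1.} We use an inequality of Popoviciu's type \cite{popoviciu}. For a convex function $\phi$ and points $t_i$, let $\bar t_U=\sum_{i\in U}m_it_i/m_U$ and $e_U=\sum_{i\in U}m_i\phi(t_i)-m_U\phi(\bar t_U)$. Then
\begin{equation}
e_{[d]}\le\sum_{i<j}e_{\{i,j\}}. \label{eq-pop}
\end{equation}
Indeed, on a finite set $\phi$ is an affine function plus a non-negative combination of functions $|t-s|$. For $\phi(t)=|t-s|$ and $r_i=m_i(t_i-s)$, \eqref{eq-pop} reads $\min\{\sum_ir_i^+,\sum_jr_j^-\}\le\sum_{i,j}\min\{r_i^+,r_j^-\}$, which holds because the minimum is subadditive in each argument.

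Apply \eqref{eq-pop} to $\phi(t)=\operatorname{sgn}(\beta-1)t^\beta$ and $t_i=u_i(w)$, and sum over $w$. Since $z_U\le1$ for $\beta>1$ and $z_U\ge1$ for $\beta<1$, we have $|z_U^\beta-1|\le\beta|z_U-1|$. Therefore
\begin{equation*}
m|z^\beta-1|\le\sum_{i<j}m_{\{i,j\}}\big|z_{\{i,j\}}^\beta-1\big|\le\beta\Delta.
\end{equation*}
For $\beta>1$ we have $1-z\le1-z^\beta$, and the lemma follows. For $\beta<1$ we have $z^\beta-1\ge\beta z^{\beta-1}(z-1)$, so that
\begin{equation}
\delta_{[d]}\le z^{1-\beta}\Delta\le z\Delta. \label{eq-step1}
\end{equation}

\emph{Step 2.} Let $\beta\le1/2$ and $\ell=1+\log d$, and let $C$ denote constants that depend only on $\beta$. Define
\begin{equation*}
h_{ij}=\!\!\sum_{w:\,u_i(w)<u_j(w)/2}\!\!u_j(w)^\beta,\qquad h_j=\frac1j\sum_{i<j}h_{ij}\in[0,1].
\end{equation*}
For $i<j$ we have $v_i+v_j=(m_i-m_j)u_i+m_j(u_i+u_j)$ and $\|(u_i+u_j)/2\|\ge1$. By superadditivity,
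\begin{align*}
\delta_{\{i,j\}}&\ge2m_j\big(\|\tfrac{u_i+u_j}{2}\|^\beta-1\big)\\
&=2m_j\sum_w\Big[\big(\tfrac{u_i+u_j}{2}\big)^\beta-\tfrac{u_i^\beta+u_j^\beta}{2}\Big](w)\ \ge\ \frac{m_jh_{ij}}{C}.
\end{align*}
The last step holds by strict concavity and homogeneity: each bracket is non-negative, and it is at least $u_j^\beta/C$ where $u_i<u_j/2$. Consequently $\sum_jjm_jh_j\le C\Delta$.

Next, $v\ge m_ju_j$ and $v\ge m_j\sum_{i\le j}u_i$, so $2v\ge\frac{m_j}{j}\sum_{i\le j}(u_j+ju_i)$. The function $t^{\beta-1}$ is convex and decreasing. On the support of $u_j$ we thus have
\begin{equation*}
v_jv^{\beta-1}\le\frac{2m_j^\beta}{j}\sum_{i\le j}u_j(u_j+ju_i)^{\beta-1}.
\end{equation*}
The $i$-th summand is at most $2j^{\beta-1}u_j^\beta$ where $u_i\ge u_j/2$, and at most $u_j^\beta$ elsewhere. We sum over $w$ and $j$, and use $h_j\le h_j^\beta$ and H\"older's inequality:
\begin{align*}
\|v\|^\beta&\le4\sum_j\Big(m_j^\beta j^{\beta-1}+(jm_jh_j)^\beta j^{-\beta}\Big)\\
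&\le C\ell^{1-\beta}\big(m^\beta+d^{1-2\beta}\Delta^\beta\big).
\end{align*}
Here we used $\sum_{j\le d}j^{-1}\le\ell$ and $\sum_{j\le d}j^{-\frac{\beta}{1-\beta}}\le\ell\, d^{\frac{1-2\beta}{1-\beta}}$. It follows that
\begin{equation*}
\|v\|\le C\ell^{1/\beta}\max\{m,\ d^{1/\beta-2}\Delta\}.
\end{equation*}
If the maximum is $m$, then $z\le C\ell^{1/\beta}$ and \eqref{eq-step1} gives the claim. Otherwise the claim follows from $\delta_{[d]}\le\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ln}, part 3, for $\alpha<a$]
We may assume $b>1$. Let $\X=[d]$, $c=\max\{c_a(d),b\}$ and $\epsilon=1/(c(d-1)+1)$. Let $K$ be the erasure channel with erasure probability $\epsilon$. On input $x$, let $K'$ output $x$ with probability $\epsilon$, and each unordered pair containing $x$ with probability $c\epsilon$.

Let $v_1,\dots,v_d$ be the columns of $A$. At any order $\beta\ne1$, the left-hand side of \eqref{eq-norm} equals
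\begin{equation*}
\epsilon\,|\beta-1|\,\big(c\Delta-\delta_{[d]}\big).
\end{equation*}
By Lemma~\ref{lem-pairs} we have $a,b\in\Lambda$, and so $[a,b]\subseteq\Lambda$ by part 1. The uniform input corresponds to the identity matrix. For this matrix, at order $\alpha$,
\begin{equation*}
c\Delta-\delta_{[d]}=c\tbinom d2\big(2^{1/\alpha}-2\big)-\big(d^{1/\alpha}-d\big).
\end{equation*}
The first term is $O(d^{1/a}(\log d)^{1/a})$ and $1/\alpha>1/a$, so the difference is negative for large $d$.
\end{proof}

\subsection{Large orders}\label{sec-high}
Now let $\X=\{0,1\}$. Consider a non-negative matrix $A$ with non-zero rows $(p_w,q_w)$. For $t>0$ put $v_w(t)=p_w+tq_w$, $\Sigma(t)=\sum_wv_w(t)^\beta$ and $f(t)=N_\beta(v(t))$. Differentiating twice and using Lagrange's identity, we get, for every $\beta$ including $\beta=1$,
\begin{equation}
-f''=\beta\,\Sigma^{\frac1\beta-2}\!\sum_{w<w'}(p_wq_{w'}-p_{w'}q_w)^2\,v_w^{\beta-2}v_{w'}^{\beta-2}. \label{eq-curv}
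\end{equation}
So either $f$ is affine, or $f''<0$ everywhere. In the second case we call
\begin{equation*}
\kappa(u)=e^{3u/2}f''(e^u)/f''(1),\qquad u\in\R,
\end{equation*}
the \emph{profile} of $(A,\beta)$. By \eqref{eq-curv}, the identity matrix has profile
\begin{equation*}
\kappa_\beta(u)=\cosh(\beta u/2)^{1/\beta-2},
\end{equation*}
and the profiles of diagonal matrices are the functions $\kappa_\beta(\cdot+c)/\kappa_\beta(c)$, $c\in\R$.

\begin{lemma}\label{lem-sep}
Let $\F$ be a family of profiles that is equicontinuous on compact sets. Suppose that $\kappa_\alpha$ is not in the closure of the convex hull of $\F$ under pointwise convergence. Then there are binary-input channels $K,K'$ such that:
\begin{enumerate}
\item $R_\beta(A,K)\le R_\beta(A,K')$ whenever $(A,\beta)$ has its profile in $\F$ or has an affine $f$;
\item $I_\alpha(P,K)<I_\alpha(P,K')$ for the uniform $P$.
\end{enumerate}
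\end{lemma}
\begin{proof}
By the separation theorem in $\R^\R$, there are $\delta>0$ and finitely many reals $u_i,c_i$ such that
\begin{equation*}
\sum_ic_i\kappa_\alpha(u_i)\le-\delta,\qquad\sum_ic_i\kappa(u_i)\ge\delta\quad(\kappa\in\F).
\end{equation*}
The separating level can be taken to be zero because all profiles equal $1$ at the origin. Let $t_i=e^{u_i}$ and, for small $h>0$,
\begin{equation*}
L(f)=\sum_ic_it_i^{3/2}\,\frac{2f(t_i)-f(t_i+h)-f(t_i-h)}{h^2}.
\end{equation*}
The $i$-th fraction is an average of $-f''$ over $[t_i-h,t_i+h]$. By equicontinuity, $L(f)/|f''(1)|\to\sum_ic_i\kappa(u_i)$ as $h\to0$, uniformly over $\kappa\in\F\cup\{\kappa_\alpha\}$. Fix $h$ so that the error is below $\delta$.

Write $L(f)=\sum_j\gamma_jf(s_j)$ with $s_j>0$. Since $L$ vanishes on affine functions, $\sum_j\gamma_j(1,s_j)=(0,0)$. Give the column $\epsilon|\gamma_j|(1,s_j)$ to $K'$ if $\gamma_j>0$, and to $K$ if $\gamma_j<0$. The two sets of columns have the same sum. For small $\epsilon>0$, one further column, the same for both, completes them to channels. By homogeneity, $R_\beta(A,K')-R_\beta(A,K)=\epsilon L(f)$ for every $(A,\beta)$. Both claims follow.
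\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ln}, part 3, for $\alpha>b$]
Let $\F$ consist of all profiles of all orders $\beta\in(0,b]$. We claim that they extend holomorphically to the strip $|\operatorname{Im}u|<\pi/b$, with a common bound on each compact subset.

Let $t=e^u$ and $\theta=\operatorname{Im}u$, so that $|\theta|<\pi$. The argument of $v_w(t)$ lies between $0$ and $\theta$. Projecting on the bisector of this angle, we get
\begin{equation*}
\cos(\theta/2)\min\{1,|t|\}\le\frac{|v_w(t)|}{v_w(1)}\le\max\{1,|t|\}.
\end{equation*}
On a compact subset of the strip this ratio therefore lies in some interval $[1/C,C]$. The arguments of the numbers $v_w(t)^\beta$ lie between $0$ and $b\theta$, and $b|\theta|<\pi$. Hence the argument of $\Sigma(t)$ lies in the same range, and $|\Sigma(t)|\ge\cos(b\theta/2)\sum_w|v_w(t)|^\beta>0$. All the powers in \eqref{eq-curv} thus have holomorphic principal branches, and
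\begin{align*}
|\Sigma(t)|^{1/\beta}&\le C\,\Sigma(1)^{1/\beta},\\
|\Sigma(t)|^{-2}&\le C^{2b}\cos^{-2}(b\theta/2)\,\Sigma(1)^{-2},\\
|v_w(t)|^{\beta-2}&\le C^{b+2}\,v_w(1)^{\beta-2}.
\end{align*}
The coefficients in \eqref{eq-curv} are non-negative. So $|f''(t)/f''(1)|$ is bounded independently of $A$ and $\beta$, which proves the claim.

By Cauchy's estimates, $\F$ is equicontinuous on compact sets. By Montel's theorem, the holomorphic functions on the strip that obey these bounds form a compact convex set. Every function in the closed convex hull of $\F$ therefore extends holomorphically to the strip. The profile $\kappa_\alpha$ does not. It is holomorphic for $|\operatorname{Im}u|<\pi/\alpha$, and
\begin{equation*}
\kappa_\alpha(\mathrm i\theta)=\cos(\alpha\theta/2)^{1/\alpha-2}\to\infty\quad\text{as }\theta\uparrow\pi/\alpha<\pi/b.
\end{equation*}
Lemmas~\ref{lem-sep} and \ref{lem-dict} give the required channels.
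\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mc}]
For $1/2\le\alpha<\beta$ the implication is a case of Corollary~\ref{cor-transfer}. For $\alpha<\min\{\beta,1/2\}$ it fails by part 3 of Theorem~\ref{thm-ln}, with $a=\min\{\beta,1/2\}$ and $b=\max\{\beta,1\}$.

It remains to treat $\alpha>\beta$. Let $\F=\{\kappa_\beta(\cdot+c)/\kappa_\beta(c):c\in\R\}$. This family is equicontinuous on compact sets because $\log\kappa_\beta$ is Lipschitz. Moreover, $\kappa_\beta(u)$ equals $e^{(1/2-\beta)|u|}$ up to constant factors. For $u>0$, one of $|c+u|$ and $|c-u|$ equals $|c|+u$. Hence there is $\epsilon>0$ such that every $\kappa\in\F$ satisfies
\begin{equation*}
\kappa(u)+\kappa(-u)\ge\epsilon\, e^{(1/2-\beta)u}\qquad(u>0).
\end{equation*}
This inequality passes to the closed convex hull. It fails for $\kappa_\alpha$ at large $u$, since $\kappa_\alpha(\pm u)=O(e^{(1/2-\alpha)u})$. Lemmas~\ref{lem-sep} and \ref{lem-dict} complete the proof.
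\end{proof}

Taking $\beta=1$, we see that the transfer of Shannon's inequalities in Corollary~\ref{cor-transfer} fails for every $\alpha\notin[1/2,1]$, already for inequalities with two terms.

\section{Conditional versions}\label{sec-cond}
\subsection{Side information and tensorisation}
\begin{theorem}\label{thm-cond}
Each of the following statements, required for all Markov chains $(W,Z)-X-(Y,Y')$, is equivalent to $\alpha\in\Lambda(K,K')$:
\begin{enumerate}
\item $I^{Y|Z}_\alpha(W,Y|Z)\ge I^{Y'|Z}_\alpha(W,Y'|Z)$;
\item $I^{YZ}_\alpha(W,Y|Z)\ge I^{Y'Z}_\alpha(W,Y'|Z)$;
\item $I_\alpha(W,(Y,Z))\ge I_\alpha(W,(Y',Z))$.
\end{enumerate}
They imply $I^Z_\alpha(W,Y|Z)\ge I^Z_\alpha(W,Y'|Z)$. Moreover,
\begin{equation*}
\Lambda(K_1\otimes K_2,K_1'\otimes K_2')=\Lambda(K_1,K_1')\cap\Lambda(K_2,K_2').
\end{equation*}
\end{theorem}
\begin{proof}
For constant $Z$, each statement is the definition of $\alpha\in\Lambda$. Conversely, let $\alpha\in\Lambda$. Conditioning on $Z=z$ does not change the channels, and \eqref{eq-c1} and \eqref{eq-c3} increase with each $\iota(z)$. This gives 1 and 2. For 3, let $A_z(w,x)=P_W(w)^{1/\alpha}P_{XZ|W}(x,z|w)$. As in \eqref{eq-JR},
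\begin{equation*}
J_\alpha(W,(Y,Z))=N_\alpha(P_W^{1/\alpha})-\sum_zR_\alpha(A_z,K),
\end{equation*}
and Lemma~\ref{lem-dict} applies to each $A_z$.

For $I^Z_\alpha$ we may assume $\alpha\ne1$. Let $p\ll q$ be input laws, and let $A$ have rows $q$ and $\epsilon^{1/\alpha}p$. As $\epsilon\to0$,
\begin{equation*}
\sum_y\|Ak_y\|_\alpha=1+\frac\epsilon\alpha\, e^{(\alpha-1)D_\alpha(pK\|qK)}+o(\epsilon).
\end{equation*}
Thus \eqref{eq-norm} gives $D_\alpha(pK\|qK)\ge D_\alpha(pK'\|qK')$. The expression \eqref{eq-c2} is an increasing function of these divergences, taken at $p=P_{X|W=w,Z=z}$ and $q=P_{X|Z=z}$.

For product channels, the inclusion $\subseteq$ follows by keeping one of the two inputs constant. For $\supseteq$, use statement 3 twice: first replace $Y_1$ by $Y_1'$ with $Z=Y_2$, and then replace $Y_2$ by $Y_2'$ with $Z=Y_1'$.
\end{proof}

\subsection{A sharp SDPI for $I^{Y|Z}_\alpha$}
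Let $\eta_\alpha(K)$ be the least $\eta\ge0$ such that $J_\alpha(W,Y)\le\eta J_\alpha(W,X)$ for all $W-X-Y$. For $\alpha=1$ this is the Kullback--Leibler contraction coefficient $\eta_{\mathrm{KL}}(K)$ \cite{PW}.
\begin{corollary}\label{cor-sdpi}
For every Markov chain $(W,Z)-X-Y$ with $P_{Y|X}=K$,
\begin{equation*}
g_\alpha\big(I^{Y|Z}_\alpha(W,Y|Z)\big)\le\eta_\alpha(K)\,g_\alpha\big(I^{X|Z}_\alpha(W,X|Z)\big),
\end{equation*}
and the constant cannot be lowered. The function $\alpha\mapsto\eta_\alpha(K)$ is non-increasing on $(0,1/2]$, equal to $\eta_{\mathrm{KL}}(K)$ on $[1/2,1]$, and non-decreasing on $[1,\infty)$. It never exceeds $1-\sum_y\min_xK(y|x)$, which is its limit as $\alpha\to\infty$.
\end{corollary}
\begin{proof}
Erasing $X$ with probability $1-\eta$ multiplies $J_\alpha(W,X)$ by $\eta$. So $\eta_\alpha(K)\le\eta$ exactly when this erasure channel is $\alpha$-less noisy than $K$. Also, $K$ is degraded with respect to it exactly when $1-\eta\le\sum_y\min_xK(y|x)$. The statements on $\eta_\alpha$ now follow from parts 1 and 2 of Theorem~\ref{thm-ln}.

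Let $\eta=\eta_\alpha(K)$ and $\Phi_Y(z)=e^{\frac{\alpha-1}{\alpha}\iota(z)}$, and define $\Phi_X$ in the same way with $X$ in place of $Y$. By \eqref{eq-c1}, $\exp(\frac{\alpha-1}{\alpha}I^{Y|Z}_\alpha)=(\E\,\Phi_Y(Z)^\alpha)^{1/\alpha}$. For $\alpha>1$ we have $\Phi_Y\le1-\eta+\eta\Phi_X$, and Minkowski's inequality gives the claim. For $\alpha<1$ both inequalities are reversed, and so is the sign of $\alpha/(\alpha-1)$. For $\alpha=1$ one averages over $Z$. A constant $Z$ shows that the constant is optimal.
\end{proof}

\subsection{Discussion on $I^Z_\alpha$ and $I^{Y|Z}_\alpha$}
For $\alpha>1$, $\eta=\eta_\alpha(K)$ and $t=I^{X|Z}_\alpha(W,X|Z)$, Corollary~\ref{cor-sdpi} takes the additive form
\begin{equation*}
I^{Y|Z}_\alpha(W,Y|Z)\le t+\frac{\alpha}{\alpha-1}\log\Big(\eta+(1-\eta)e^{-\frac{\alpha-1}{\alpha}t}\Big).
\end{equation*}
This is the kind of inequality sought in \cite{EWG}. The loss has to depend on $t$, since nothing can be lost at $t=0$. In fact, the constant in \cite[Thm.~4]{EWG} is a supremum of ratios of unnormalised Hellinger integrals, and it equals $1$ for every channel, as one sees by letting the two input laws approach each other.

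The two measures also behave differently under the classical less noisy relation. That relation orders all operator convex $f$-divergences \cite[Thm.~3.1]{makur}, and hence it orders $I^Z_\alpha$ for all $\alpha\le2$. By Theorems~\ref{thm-ln} and \ref{thm-cond}, it is guaranteed to order $I^{Y|Z}_\alpha$ and $I^{YZ}_\alpha$ exactly for $\alpha\in[1/2,1]$.

\section{Operational Meaning}\label{sec-op}
A receiver that observes $Y$ lists the values of $W$ by decreasing posterior probability. Let $G$ be the position of the true value in this list. For $\rho>-1$ define
\begin{equation*}
\mathsf G_\rho(W|Y)=(\E\, G^\rho)^{1/\rho},
\end{equation*}
with $\mathsf G_0=\exp\E\log G$. Large $\rho$ penalises rare long searches, while negative $\rho$ rewards rare early successes.

\begin{theorem}\label{thm-op}
Let $\rho>-1$ and $\alpha=1/(1+\rho)$. Then $K$ is $\alpha$-less noisy than $K'$ if and only if, for every $n$ and every law $P_{WX^n}$,
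\begin{equation}
\mathsf G_\rho(W|Y^n)\le(1+\log|\W|)\,\mathsf G_\rho(W|Y'^n), \label{eq-guess}
\end{equation}
where $Y^n$ and $Y'^n$ are the outputs of $K^{\otimes n}$ and $K'^{\otimes n}$.
\end{theorem}
\begin{proof}
Let $H_\alpha(W|Y)=\frac1\rho\log\sum_y\|P_{WY}(\cdot,y)\|_\alpha$ be Arimoto's conditional entropy, with $H_1=H$. It is a strictly increasing function of $R_\alpha(P_{WX},K)$. By Lemma~\ref{lem-dict}, $\alpha\in\Lambda$ if and only if $H_\alpha(W|Y)\le H_\alpha(W|Y')$ for all $P_{WX}$.

We use Ar{\i}kan's argument \cite{arikan}. Let $\ell=1+\log|\W|$, let $\rho\neq0$, and let $v_1\ge v_2\ge\cdots$ be the entries of $P_{WY}(\cdot,y)$. The sum $\sum_jv_jj^\rho$ lies between $\|v\|_\alpha$ and $\ell^{-\rho}\|v\|_\alpha$. The first bound follows from $jv_j^\alpha\le\|v\|_\alpha^\alpha$. The second follows from $\sum_j1/j\le\ell$ and H\"older's inequality, in its reverse form if $\rho>0$. Summing over $y$ gives
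\begin{equation}
H_\alpha(W|Y)-\log\ell\le\log\mathsf G_\rho(W|Y)\le H_\alpha(W|Y), \label{eq-arikan}
\end{equation}
and the case $\rho=0$ follows by continuity.

If $\alpha\in\Lambda$, then $H_\alpha(W|Y^n)\le H_\alpha(W|Y'^n)$ by Theorem~\ref{thm-cond}, and \eqref{eq-arikan} gives \eqref{eq-guess}. Conversely, apply \eqref{eq-guess} and \eqref{eq-arikan} to $n$ independent copies of $(W,X)$. Since $H_\alpha$ is additive,
\begin{equation*}
nH_\alpha(W|Y)-nH_\alpha(W|Y')\le2\log(1+n\log|\W|).
\end{equation*}
Dividing by $n$ and letting $n\to\infty$ shows that $\alpha\in\Lambda$.
\end{proof}

Theorem~\ref{thm-ln} can now be read without information measures. If one channel is better than another in the sense of \eqref{eq-guess} for one moment $\rho$, then it is better for all moments between $\min\{\rho,0\}$ and $\max\{\rho,1\}$. It need not be better for any other moment.

\section{Conclusions}
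Above order $1/2$, Sibson's information is, on the scale $J_\alpha$, a channel-independent average of informations of any higher order. On finite alphabets this leads to the following picture:
\begin{enumerate}
\item the orders that inherit all linear inequalities between Shannon informations valid for every input are exactly those in $[1/2,1]$, which is the range $0\le\rho\le1$ of the random-coding bound;
\item the other positive orders give two strictly monotone families of tensorising channel comparisons, and no member of one family implies a member of the other.
\end{enumerate}
We have not treated negative orders. We have also not decided whether every interval allowed by Theorem~\ref{thm-ln} is exactly equal to $\Lambda(K,K')$ for some pair of finite channels.

\end{document}
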